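# ON THE DECIDABILITY OF GEOMETRIC ERGODICITY FOR HYBRID SAMPLERS WITH SEMIALGEBRAIC POTENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random scan Metropolis algorithm on $\mathbb R^d$ with Gaussian increments, for a target density proportional to $e^{-U}$ with $U$ continuous. When $U$ is semialgebraic with rational coefficients, we show that an algorithm decides whether the sampler is geometrically ergodic. If it is, the algorithm computes the exact rate of convergence to any accuracy, together with a bound valid from every starting point. The same holds for potentials involving exponentials and logarithms, provided Schanuel's conjecture is true. The random scan Gibbs sampler behaves differently. When $U(x)-|x|^2$ is a non-negative polynomial, it is always geometrically ergodic in degree at most four, and its geometric ergodicity is undecidable in degree six, in a fixed dimension.

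**Keywords:** Markov chain Monte Carlo; hybrid sampler; geometric ergodicity; decidability; o-minimality.

**AMS subject classification:** 60J05, 65C05, 03C64, 03D35.

# 1. Introduction

Geometric ergodicity of a Markov chain Monte Carlo algorithm is usually established one class of targets at a time. For the full-dimensional random walk Metropolis algorithm, Roberts and Tweedie (1996) treated polynomial potentials with a positive definite leading term, among others. Jarner and Hansen (2000) obtained a necessary and sufficient condition for densities with super-exponentially light tails. For the random scan Metropolis algorithm (RSM), which moves one coordinate at a time, sufficient conditions were given by Roberts and Rosenthal (1998) and by Fort, Moulines, Roberts and Rosenthal (2003).

The last paper sought conditions that can be checked on a given density, and its examples show why this is delicate. The RSM is geometrically ergodic for the density proportional to $\exp(-x_1^2-x_1^2x_2^2-x_2^2)$, although the full-dimensional algorithm is not (Example 3 there). After a rotation through $\pi/4$, the RSM fails as well (Example 6). Each conclusion needs its own argument. Can a single procedure settle all such cases?

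The same question arises for the rate. Drift and minorisation conditions give explicit bounds (Meyn and Tweedie (1994), Rosenthal (1995), Bhattacharya and Jones (2023)). Much sharper bounds are known for smooth, strongly log-concave targets (Andrieu et al. (2024), Secchi and Zanella (2025)). These results do not determine the rate itself.

In this paper we answer both questions for Gaussian increments and continuous semialgebraic potentials. Geometric ergodicity is decidable, and the exact rate is computable (Theorem 3). No convexity, curvature or tail condition is assumed. In any parametric model with a continuous potential written with arithmetic, $\exp$ and $\log$, the parameters giving geometric ergodicity are described by a finite formula in the same language (Theorem 2). For such targets, the advantage of the RSM in Example 3 can occur only in exceptional coordinate systems (Corollary 7).

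These facts do not follow formally from the tameness of the target, since geometric ergodicity involves arbitrarily many steps of the chain. Indeed, if the Metropolis steps are replaced by exact conditional draws, the question becomes undecidable for polynomial potentials of degree six (Theorem 8). Related impossibility results concern constrained random walks (Gamarnik (2002)), quantum spin systems (Cubitt et al. (2015)) and polynomial vector fields (Korda (2026)). Bhatnagar et al. (2010) give hardness results for finite chains.

Write $\mathbb R^d=E_1\oplus\cdots\oplus E_b$, where the $E_i$ are spanned by disjoint blocks of coordinates. For $S\subset\{1,\dots,b\}$, put $E_S:=\bigoplus_{i\in S}E_i$, with its Lebesgue measure (the unit mass at $0$ if $S=\emptyset$). The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We assume the following.

**(A1)** The target $\pi$ has a density $p\propto e^{-U}$, where $U:\mathbb R^d\to\mathbb R$ is continuous.

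**(A2)** For each $i$, $q_i$ is a non-degenerate centred Gaussian density on $E_i$.

The sampler chooses $i$ uniformly, proposes $x+s$ with $s\sim q_i$, and accepts with probability $\alpha(x,x+s):=1\wedge p(x+s)/p(x)$. Its kernel is
$$Pf=rf+\sum_{i=1}^bM_if,\qquad M_if(x):=\frac1b\int_{E_i}f(x+s)\,\alpha(x,x+s)\,q_i(s)\,ds,$$
where $r(x)$ is the rejection probability. The case $b=d$ is the RSM, and $b=1$ is the full-dimensional algorithm.

# 2. Geometric ergodicity for definable densities

## 2.1. Background and assumptions

A kernel $P$ is geometrically ergodic if, for some $\gamma<1$ and $\pi$-almost every $x$, $\|P^n(x,\cdot)-\pi\|_{\rm TV}=O(\gamma^n)$. Let $\rho$ be its norm on the mean-zero functions in $L^2(\pi)$. All samplers in this paper are reversible, Lebesgue-irreducible and aperiodic. For such kernels, geometric ergodicity is equivalent to $\rho<1$ (Roberts and Rosenthal (1997); Kontoyiannis and Meyn (2012), Proposition 1.2).

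The Dirichlet form of $P$ is
$$\mathcal E(f)=\frac1{2b}\sum_i\int\!\!\int_{E_i}\big(f(x+s)-f(x)\big)^2\big(p(x)\wedge p(x+s)\big)q_i(s)\,ds\,dx .$$
Both $p(x)\wedge p(y)$ and $q_i(y-x)$ are positive semidefinite kernels, so $P$ is a positive operator (compare Baxendale (2005), Lemma 3.1). Hence $\rho<1$ if and only if $\mathrm{Var}_\pi(f)\le C\mathcal E(f)$ for all $f\in L^2(\pi)$. Here and below, $C$ and $c$ are positive constants which may change from line to line.

Let $X,Y$ be independent and uniform on a cube, and let $X^i$ be $X$ with its $i$-th block replaced by that of $Y$. Changing one block at a time gives
$$\mathbb E\big(f(X)-f(Y)\big)^2\le b\sum_i\mathbb E\big(f(X)-f(X^i)\big)^2. \tag{1}$$

Following Roberts and Tweedie (1996), we set $V:=p^{-1/2}$. We also write
$$\delta_n(x):=\frac1{V(x)}\sup_{|f|\le V}|P^nf(x)-\pi(f)|,\qquad \delta_n:=\sup_x\delta_n(x).$$

Fix a list of real functions. A set or function is *definable* if it is described by a finite formula using these functions, real constants, $+$, $\times$, $<$, logical connectives, and quantifiers over real variables. The resulting structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

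The empty list gives the semialgebraic sets. This structure is o-minimal, and an algorithm decides the truth of its sentences with rational constants (Tarski (1951)). The list $\{\exp\}$ gives the structure $\mathbb R_{\exp}$, which is o-minimal (Wilkie (1996)). Its sentences with rational constants are decidable if Schanuel's conjecture holds (Macintyre and Wilkie (1996)).

**(A3)** $U$ is definable in an o-minimal structure.

We use two standard facts (van den Dries (1998), Chapters 3 and 6).

- A definable subset of $\mathbb R^{k+m}$ is a finite disjoint union of *cells*, and each fibre of a cell over a point of $\mathbb R^k$ is connected or empty. In particular, the members of a definable family have a bounded number of connected components.
- A point can be selected definably, and hence measurably, from each member of a definable family of non-empty sets.

The next lemma is a classical count (see Yomdin and Comte (2004)).

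**Lemma 1.** *Let $\{A_x\}$ be a family of subsets of $\mathbb R^m$, definable in an o-minimal structure, and let $\lambda\in\mathbb N$. Divide $[-\lambda,\lambda]^m$ into closed cubes of side $1/j$. The total volume of the cubes meeting both $A_x$ and its complement is $O(1/j)$, uniformly in $x$. Consequently, if $A_x\cap[-\lambda,\lambda]^m$ has volume at least $c$, it contains a cube whose side is bounded below independently of $x$.*

*Proof.* In each such cube, take a face of least dimension $k\ge1$ which meets both sets. If $k=1$, the face contains a boundary point of the trace of $A_x$ on a grid line. If $k\ge2$, the relative boundary of the face lies entirely in one of the two sets. Its relative interior then contains a whole component of the trace of the other set on the affine span of the face. In both cases, each $k$-dimensional flat of the grid contains a bounded number of these faces. There are $O(j^{m-k})$ flats, and each face belongs to at most $2^m$ cubes. □

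## 2.2. Main results

**Theorem 2.** *Assume (A2). Let $\{U_\theta\}_{\theta\in\Theta}$ be a family of potentials satisfying (A1), jointly definable in an o-minimal structure. The set of $\theta$ for which $P$ is geometrically ergodic is definable in the same structure. It does not depend on the covariances of the $q_i$.*

**Theorem 3.** *There is an algorithm whose input is a semialgebraic formula with rational constants for a potential satisfying (A1), a choice of blocks, rational covariance matrices in (A2), and a rational $\varepsilon>0$, and which always halts with the following output.*

*(a) It states whether $P$ is geometrically ergodic.*

*(b) If $P$ is geometrically ergodic, it returns rationals $R$ and $\bar\rho<1$ such that $\bar\rho-\varepsilon\le\rho\le\bar\rho$ and*
$$\sup_{|f|\le V}|P^nf(x)-\pi(f)|\le R\,\bar\rho^{\,n}\,V(x),\qquad x\in\mathbb R^d,\ n\ge1 .$$

*If Schanuel's conjecture holds, the same is true for formulas of $\mathbb R_{\exp}$ with rational constants.*

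**Remark 1.** For a semialgebraic family, Theorem 2 says that geometric ergodicity is equivalent to a Boolean combination of polynomial inequalities in $\theta$. For a family in $\mathbb R_{\exp}$ with one real parameter, the answer changes only finitely often. No conjecture is needed for this.

**Remark 2.** The algorithm uses quantifier elimination and exhaustive search. We make no claim that it is efficient.

## 2.3. A criterion for geometric ergodicity

We first pass from $L^2$ estimates to pointwise ones. Subexponential volume growth is known to permit this for elliptic operators (Sturm (1993)). The difficulty here is that $P^n(x,\cdot)$ has a singular part on each proper slice $x+E_S$.

Write $P^n=F_n+N_n$, where $F_n$ is the contribution of the trajectories along which every block has an accepted move. Put
$$\|f\|_S^2:=\sup_x\int_{E_S}f(x+h)^2p(x+h)\,dh,\qquad \|f\|_*:=\max_S\|f\|_S .$$
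Thus $\|f\|_\emptyset=\sup|f|/V$, and $\|f\|_{\{1,\dots,b\}}$ is the norm of $L^2(\pi)$.

**Proposition 4.** *Assume (A1) and (A2). Then $\rho>0$, and for all $x$, all $n\ge1$ and all Borel $f$ with $\|f\|_*<\infty$,*
$$N_n|f|(x)+|F_nf(x)-\pi(f)F_n1(x)|\le Cn^b\rho^nV(x)\|f\|_* . \tag{2}$$

*Proof.* Let $R_S:=r+\sum_{i\in S}M_i$. We claim that
$$\|R_Sf\|_S\le\rho\|f\|_S\qquad\text{if }S\ne\{1,\dots,b\}. \tag{3}$$
Fix $x\in E_{S^c}$. On the slice $x+E_S$, the kernel $R_S$ is sub-Markov and reversible with respect to $p(x+h)\,dh$. Its $L^2$ norm is therefore the supremum of its Rayleigh quotient over continuous, compactly supported $\psi\ge0$. For such a $\psi$, define $g(x'+h):=\psi(h)\mathbb 1\{|x'-x|_\infty\le\eta\}$ for $x'\in E_{S^c}$ and $h\in E_S$. Then
$$\pi(gR_Sg)\le\pi(gPg)\le\rho\,\pi(g^2)+\pi(g)^2\le\big(\rho+\pi(g>0)\big)\pi(g^2).$$
Let $\eta\to0$. Then $\pi(g>0)\to0$. Since $p$ and $r$ are continuous, $\pi(gR_Sg)/\pi(g^2)$ tends to the Rayleigh quotient of $\psi$ on the slice. This proves (3). For $S=\emptyset$ it reads $r\le\rho$, so $\rho>0$ because $p$ is not constant.

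Next, $\sqrt{p(x)}\,\alpha(x,y)\le\sqrt{p(y)}$. The Cauchy–Schwarz inequality gives
$$\|M_if\|_S\le\|q_i\|_{L^2}\,\|f\|_{S\cup\{i\}}\qquad\text{if }i\notin S. \tag{4}$$
Splitting a trajectory at the first accepted move of each block, we obtain
$$P^n=\sum R_\emptyset^{n_0}M_{i_1}R_{S_1}^{n_1}\cdots M_{i_k}R_{S_k}^{n_k}.$$
Here $i_1,\dots,i_k$ are distinct, $S_j=\{i_1,\dots,i_j\}$ and $n_0+\dots+n_k=n-k$. There are $O(n^b)$ terms.

The terms with $k<b$ sum to $N_n$. By (3) and (4), each of them maps $|f|$ to a function of $\|\cdot\|_\emptyset$-norm at most $C\rho^n\|f\|_*$. The terms with $k=b$ sum to $F_n$, and their last factor is $P^{n_b}$. We apply them to $f-\pi(f)$, using the definition of $\rho$ for the last factor and (3), (4) for the others. □

For $h\in E_S$ and $L\ge2$, let $\square_S(h,L):=\{h'\in E_S:|h'-h|_\infty\le1/L\}$, and set
$$B_S(x,L):=\{h\in E_S:\ |h|_\infty\le L,\ \ U\le U(x)+L\text{ on }x+\square_S(h,L)\}.$$
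A *staircase of level $L$ from $x$* is a sequence $(S_k,h_k)_{0\le k\le\ell}$, with $S_0=\emptyset$ and $h_0=0$, such that for some blocks $i_1,\dots,i_\ell$,
$$S_k=S_{k-1}\cup\{i_k\},\qquad h_k-h_{k-1}\in E_{i_k},\qquad h_k\in B_{S_k}(x,L),$$
and
$$U\le U(x)-1\quad\text{on }x+\square_{S_\ell}(h_\ell,L). \tag{5}$$
Blocks may be repeated. A staircase of level $L$ is also a staircase of every higher level. Consider the following condition.

**(D)** There is $L\ge2$ such that every $x$ with $|x|_\infty>L$ has a staircase of level $L$ with at most $L$ steps.

**Proposition 5.** *Assume (A1)–(A3). Then $P$ is geometrically ergodic if and only if (D) holds. In that case $U(x)\ge c|x|-C$ for all $x$.*

*Proof. Necessity.* Suppose that $\rho<1$, and let $A:=\{y:|y-x|_\infty\le n^2,\ U(y)>U(x)-1\}$. Then $\|\mathbb 1_A\|_*\le Cn^d/V(x)$, so (2) gives
$$P^n(x,A)\le\pi(A)+Cn^{b+d}\rho^n .$$
Consider the event that one of the first $n$ proposed increments has maximum norm above $n$, or that one of the first $n$ transitions raises $U$ by more than $n$. Its probability tends to $0$ as $n\to\infty$, uniformly in $x$. For fixed $n$, $\pi(A)\to0$ as $|x|\to\infty$. We can therefore fix $n$ so that, for all large $x$, with probability at least $1/2$ this event fails and $U(X_n)\le U(x)-1$.

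Given blocks $i_1,\dots,i_\ell$ and $y\in\prod_kE_{i_k}$, put $h_0(y):=0$. Obtain $h_k(y)$ from $h_{k-1}(y)$ by replacing its $i_k$-th block by $y_k$. Let $Y_x$ be the set of $y$ such that
$$|y|_\infty\le n^2,\qquad U(x+h_k(y))\le U(x)+n^2\ \ (k\le\ell),\qquad U(x+h_\ell(y))\le U(x)-1 .$$
There are finitely many patterns of chosen blocks and acceptances. The $q_i$ are bounded, and the map from accepted increments to $y$ preserves volume. Hence, for some choice of blocks with $1\le\ell\le n$, the volume of $Y_x$ is bounded below independently of $x$. By Lemma 1, $Y_x$ contains a cube of fixed side. If $y^*$ is its centre, the points $h_k(y^*)$ form a staircase whose level does not depend on $x$.

*Sufficiency.* We use a random version of the path method (Diaconis and Stroock (1991)). Let $\Delta:=[-L,L]^d$. For $x\notin\Delta$, choose a staircase as in (D), measurably in $x$. Put $\xi_0:=0$. Obtain $\xi_k$ from $\xi_{k-1}$ by redrawing its $i_k$-th block uniformly within maximum distance $1/L$ of the same block of $h_k$. Then $\xi_k$ is uniform on $\square_{S_k}(h_k,L)$. Let $K(x,\cdot)$ be the law of $x+\xi_\ell$, and set $K(x,\cdot):=0$ for $x\in\Delta$.

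The pair $(\xi_{k-1},\xi_k-\xi_{k-1})$ has a bounded density with bounded support in $E_{S_{k-1}}\times E_{i_k}$, uniformly in $x$. Also $p(x)\le e^Lp(x+\xi_k)$ for every $k$. Summing over at most $L$ steps, we get
$$\begin{aligned}\int_{\Delta^c}(f-Kf)^2d\pi\le C\sum_{S,i}\int dx\int_{E_S,\,|h|_\infty\le2L}\!dh\int_{E_i,\,|s|_\infty\le4L}\!ds\ &\big(f(x+h+s)-f(x+h)\big)^2\\ &\times\big(p(x+h)\wedge p(x+h+s)\big)\le C\mathcal E(f).\end{aligned}\tag{6}$$

Now let $(X_t)$ be the killed chain with kernel $K$, started at $x$. Each step lowers $U$ by at least $1$ and has maximum norm at most $2L$. If the chain survives $n$ steps, let $\tau_i\in\{0,\dots,n\}$ be the last step at which block $i$ is redrawn, with $\tau_i=0$ if there is none.

Fix $(t_1,\dots,t_b)$ and put $S:=\{i:t_i>0\}$. Let $\Omega$ be the event that each block $i\in S$ is redrawn at step $t_i$. Given the past, the set of blocks redrawn at a step is known, and their new values are independent and uniform on cubes of side $2/L$. By successive conditioning, the law on $\Omega$ of $(X_{t_i,i})_{i\in S}$ has density at most $L^d$. The event $\{\tau=t\}$ is contained in $\Omega$, and on it these values are the blocks of $X_n$ indexed by $S$. Therefore
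$$\mathbb P_x(X_n\in A,\ \tau=t)\le L^d\int_{E_S,\,|h|_\infty\le2nL}\mathbb 1_A(x+h)\,dh .$$
Sum over the $(n+1)^b$ values of $t$ and integrate in $x$. This gives $\int K^n(x,A)\,dx\le Cn^{2d}\,\mathrm{vol}(A)$. Since $p(x)\le e^{-n}p(X_n)$, we conclude that
$$\pi K^n\le Cn^{2d}e^{-n}\,\pi . \tag{7}$$

By (7) and Jensen's inequality, $K$ is bounded on $L^2(\pi)$ with spectral radius below $1$. So $I-K$ is invertible, and (6) gives
$$\pi(f^2)\le C\mathcal E(f)+C\pi(f^2\mathbb 1_\Delta).$$
Apply this to $f$ minus its Lebesgue average over $\Delta$. By (1), the last term is then at most $C\mathcal E(f)$. Thus $\mathrm{Var}_\pi(f)\le C\mathcal E(f)$.

Finally, (7) shows that from almost every $x$ the chain $(X_t)$ reaches $\Delta$. This takes at least $(|x|_\infty-L)/(2L)$ steps, so $U(x)\ge\min_\Delta U+(|x|_\infty-L)/(2L)$. By continuity, this holds for every $x$. □

**Proposition 6.** *Assume (A1)–(A3) and $\rho<1$. Then $\rho^n\le\delta_n\le Cn^{2d}\rho^n$ for all $n\ge1$.*

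*Proof.* By Proposition 5, $V$ is bounded below and $\pi(V)<\infty$. After conjugation by $V$, the operator $P^n-\pi$ is symmetric on $L^2(dx)$ and has norm at most $\delta_n$ on $L^\infty$. By duality and interpolation, its $L^2$ norm $\rho^n$ is at most $\delta_n$.

For the upper bound, fix $x$ and let $\Lambda:=x+[-\lambda n,\lambda n]^d$. The kernel $P(x,dy)V(y)/V(x)$ is dominated by the identity plus the proposal kernel. Gaussian tail bounds and Proposition 5 therefore give
$$P^n(V\mathbb 1_{\Lambda^c})(x)\le C2^ne^{-c\lambda^2n}V(x),\qquad \frac{\pi(V\mathbb 1_{\Lambda^c})}{V(x)}=\int_{\Lambda^c}\sqrt{p(x)p(y)}\,dy\le Ce^{-c\lambda n}.$$
Fix $\lambda$ so large that both $2^ne^{-c\lambda^2n}$ and $e^{-c\lambda n}$ are at most $\rho^n$. For $|f|\le V$ and $g:=f\mathbb 1_\Lambda$, we have
$$|P^nf-\pi(f)|\le N_n|g|+|F_ng-\pi(g)F_n1|+\pi(V)N_n1+P^n(V\mathbb 1_{\Lambda^c})+\pi(V\mathbb 1_{\Lambda^c}).$$
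Moreover, $N_n1\le CN_n(V\mathbb 1_\Lambda)+CP^n(V\mathbb 1_{\Lambda^c})$. Since $\|V\mathbb 1_\Lambda\|_*\le Cn^{d/2}$, the result follows from (2). □

## 2.4. Proofs of the main results

Condition (D) is not a finite formula, because the number of steps depends on $L$. We remove this dependence by allowing free motion inside cells.

*Proof of Theorem 2.* For each $S$, decompose the definable set $\{(\theta,x,L,h):h\in B_S(x,L)\}$ into cells, where $B_S$ is formed with $U_\theta$. Label each cell $Z$ with its set $S(Z)$. There are finitely many labelled cells in all.

A *route* at $(\theta,x,L)$ consists of distinct labelled cells $Z_0,\dots,Z_\ell$, and points $h_k,h_k'$ in the fibre of $Z_k$ over $(\theta,x,L)$, such that:

- $S(Z_0)=\emptyset$;
- for each $k\ge1$ there is a block $i_k$ with $S(Z_k)=S(Z_{k-1})\cup\{i_k\}$ and $h_k-h'_{k-1}\in E_{i_k}$;
- (5) holds with $S(Z_\ell)$ and $h'_\ell$ in place of $S_\ell$ and $h_\ell$.

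There are finitely many sequences of distinct cells. Hence the statement
$$\exists L\ge2\ \ \forall x:\quad |x|_\infty>L\ \Longrightarrow\ \text{there is a route at }(\theta,x,L) \tag{8}$$
is a finite formula in $\theta$. It does not involve the $q_i$. By Proposition 5, it suffices to show that (8) is equivalent to (D).

A staircase yields a route by loop erasure: on entering a cell, skip to the last point of the staircase which lies in that cell.

Conversely, consider a route, and put $S:=S(Z_k)$. The fibre of $Z_k$ is connected. So $h_k$ and $h'_k$ are joined by a finite sequence of points of the fibre with consecutive maximum distances at most $1/(2L)$. In a shortest such sequence, the points of even index are more than $1/(2L)$ apart. They lie in $[-L,L]^d$, so the length is bounded in terms of $L$ and $d$ only.

Pass from each point of the sequence to the next by changing the blocks in $S$ one at a time. Every intermediate point is within $1/(2L)$ of $B_S(x,L)$, and so belongs to $B_S(x,2L)$. Doing this for each $k$ produces a staircase of level $2L$, with a number of steps bounded independently of $x$. This gives (D) with a larger $L$. □

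*Proof of Theorem 3.* We use only o-minimality and a decision procedure for sentences, so the two cases are treated together.

(a) Cell decomposition needs no constants beyond those defining the given set. The assertion that a given list of formulas describes such a decomposition is a sentence. The cells above can therefore be found by exhaustive search. It remains to decide the sentence (8).

(b) Suppose that $\rho<1$. Search for an integer $L$ such that $U(x)\ge|x|/L-L$ for all $x$; one exists by Proposition 5. The extrema of $U$ on any rational box can be computed to any accuracy. Hence $p$ and $\pi(V)$ are computable, with explicit tail bounds.

*Lower bounds for $\rho$.* The number $\rho$ is the supremum of $1-\mathcal E(f)/\mathrm{Var}_\pi(f)$ over non-zero rational linear combinations of indicators of half-open rational boxes. Each quotient is computable. So we can enumerate rational lower bounds with supremum $\rho$.

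*Upper bounds for $P^nV/V$.* We have
$$\frac{P^nV(x)}{V(x)}=b^{-n}\sum_{i_1,\dots,i_n}\ \sum_{a\in\{0,1\}^n}\int\prod_{k=1}^n\chi_{a_k}\big(U(x_{k-1}+s_k)-U(x_{k-1})\big)\,q_{i_k}(s_k)\,ds_k, \tag{9}$$
where $x_0=x$, $x_k=x_{k-1}+a_ks_k$, $\chi_1(u)=e^{-|u|/2}$ and $\chi_0(u)=1-1\wedge e^{-u}$.

Approximate $\chi_0$ and $\chi_1$ uniformly from above by rational step functions. Then (9) becomes a finite non-negative combination of Gaussian measures of sets $A_x$, each belonging to a definable family. Bound each measure by the mass outside a large cube plus the masses of the grid cubes which meet $A_x$, all rounded up to rationals.

The result is a function $\Phi\ge P^nV/V$ which takes finitely many rational values and is given by an explicit formula. Its maximum outside any rational cube is found by deciding finitely many sentences. By Lemma 1, suitable choices make $\sup_x(\Phi-P^nV/V)$ arbitrarily small.

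*Upper bounds for $\delta_n$.* The measure $N_n(x,\cdot)$ is singular, and $F_n(x,\cdot)$ has a density $F_n(x,y)$. Thus
$$V(x)\,\delta_n(x)=N_nV(x)+\int|F_n(x,y)-p(y)|\,V(y)\,dy .$$
Here $N_nV/V$ is a partial sum of (9). The function $F_n(x,y)V(y)/V(x)$ is obtained from the remaining terms by expressing the last accepted increment of each block in terms of $y$. All the integrands are continuous and computable, and have explicit Gaussian or exponential majorants. So $\delta_n(x)$ can be computed to any accuracy, uniformly on any rational cube.

Outside the cube, we use $\Phi$ and the inequality
$$|\delta_n(x)-P^nV(x)/V(x)|\le\pi(V)/V(x),$$
whose right side tends to $0$ at a known rate. Running through all cubes and all $\Phi$, we enumerate rational upper bounds $\bar\delta_n$ with infimum $\delta_n$.

*Conclusion.* By Proposition 6, $\inf_n\delta_n^{1/n}=\rho$. Run the enumerations until they yield $n$, a rational $\bar\rho\in(0,1)$ with $\bar\delta_n\le\bar\rho^{\,n}$, and a lower bound for $\rho$ exceeding $\bar\rho-\varepsilon$. This search halts. Since $\delta_{j+k}\le\delta_j\delta_k$, we may take $R:=\max_{1\le k\le n}\bar\delta_k\bar\rho^{\,-k}$. □

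## 2.5. Examples

Examples 1 to 9 of Fort et al. (2003), including the mixtures and the Poisson time series model, satisfy (A1) and are definable in $\mathbb R_{\exp}$. We return to the choice of coordinates in their Examples 3 and 6.

**Corollary 7.** *Assume (A1)–(A3). Let $\mathcal G$ be the set of orthogonal matrices $O$ such that the RSM for the potential $U\circ O$ is geometrically ergodic. Then $\mathcal G$ is definable. If the full-dimensional algorithm for $U$ is not geometrically ergodic, $\mathcal G$ is Haar-null and nowhere dense.*

*Proof.* The first assertion follows from Theorem 2. Suppose that $\mathcal G$ has positive measure. Then (D) holds with one integer $L$ for a set of matrices of positive measure.

Let $\nu$ be the sum over $S\ne\emptyset$ of the Haar averages of the images under $O$ of Lebesgue measure on $E_S\cap[-2L,2L]^d$. This measure is finite, compactly supported and absolutely continuous on $\mathbb R^d$. By (5), the set $\{h:U(x+h)\le U(x)-1\}$ has $\nu$-measure bounded below for large $x$. Its intersection with a fixed cube therefore has volume bounded below, and contains a cube of fixed side by Lemma 1. This is (D) for $b=1$, so the full-dimensional algorithm is geometrically ergodic.

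Finally, a definable null set has lower dimension, as does its closure, and so is nowhere dense. □

For instance, let $v,v'$ be an orthonormal basis of $\mathbb R^2$, and let $U(x)=|x|^2+(x\cdot v)^2(x\cdot v')^2$. If $v$ lies on a coordinate axis, this is Example 3 of Fort et al. (2003), and the RSM is geometrically ergodic. Otherwise, for both coordinate vectors $e_i$,
$$U(jv+se_i)-U(jv)=2jsv_i+s^2+s^2v_i'^2(j+sv_i)^2\longrightarrow+\infty\qquad(j\to\infty),$$
uniformly on $1/L\le|s|\le2L$. No staircase of level $L$ can then make its first step from $jv$, and (D) fails.

# 3. Geometric ergodicity of the Gibbs sampler for polynomial potentials

A staircase carries a cube of fixed size, which is why finitely many connected regions control the RSM. An exact conditional draw can jump between wells of vanishing width. We now show that such jumps can be used to count.

Let $Q_i$ be the kernel which redraws the $i$-th coordinate from its full conditional distribution. The random scan Gibbs sampler is $P_{\rm G}:=d^{-1}\sum_iQ_i$. In this section, points of $\mathbb R^d$ are denoted by $v$.

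## 3.1. Main result

**Theorem 8.** *(a) If $U(v)-|v|^2$ is a non-negative polynomial of degree at most four, then $P_{\rm G}$ is geometrically ergodic.*

*(b) Let $\Sigma\subset\mathbb N$ be recursively enumerable. There are $d$ and finitely many integer polynomials $c_l(\theta,v)$, of degree at most three in $v\in\mathbb R^d$, with the following property. For $\theta\in\mathbb N$, the sampler $P_{\rm G}$ with potential*
$$U_\theta(v)=|v|^2+\sum_lc_l(\theta,v)^2$$
*is geometrically ergodic if and only if $\theta\in\Sigma$.*

**Remark 3.** Taking $\Sigma$ to be the halting set shows that Theorem 3(a) is false for $P_{\rm G}$. Taking $\Sigma$ to be the primes shows that Theorem 2 is false for $P_{\rm G}$. The targets are posteriors of cubic regression models with a Gaussian prior and Gaussian noise. By (a), quadratic regression models give no such example.

We use singular sequences, as in Weyl's criterion. Let $U\ge|v|^2$ be a polynomial, and suppose that $P_{\rm G}$ is not geometrically ergodic. Since the $Q_i$ are orthogonal projections, there are $f_n$ with
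$$\pi(f_n)=0,\qquad\pi(f_n^2)=1,\qquad\pi(g_n)\to0,\quad\text{where }g_n:=\sum_i(f_n-Q_if_n)^2 .$$
Define $\mu(A):=\limsup_n\pi(f_n^2\mathbb 1_A)$. This set function is monotone and finitely subadditive, and $\mu(\mathbb R^d)=1$.

Let $\Delta$ be a cube on which $U$ oscillates by at most $\omega$, and let $m_n$ be the $\pi$-average of $f_n$ over $\Delta$. Since $Q_if_n$ does not depend on $v_i$, (1) gives
$$\int_\Delta(f_n-m_n)^2\,d\pi\le2d\,e^\omega\int_\Delta g_n\,d\pi . \tag{10}$$

**Lemma 9.** *(i) Every bounded set has $\mu$-value $0$.*

*(ii) If $B$ does not depend on $v_i$ and $c\mathbb 1_B\le Q_i\mathbb 1_A\le c'\mathbb 1_B$ with $0\le c\le c'$, then $c\mu(B)\le\mu(A)\le c'\mu(B)$.*

*(iii) If a polynomial $H\ge1$ satisfies $\partial_i^2U\le H$ and $|\partial_iH|\le H$, then $\mu\big((\partial_iU)^2>MH\big)\le3/M$ for all $M>0$.*

*(iv) Let $T_1,\dots,T_\ell$ be volume-preserving affine maps, each changing one coordinate only. Suppose that each function $U\circ T_k\circ\dots\circ T_1-U$ is bounded above on $A$, and that the last is at most $-\kappa$ on $A$. Then $\mu(A)\le e^{-\kappa}$.*

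*Proof.* (i) Since $\pi(f_n)=0$, we have $|m_n|\le\pi(\Delta^c)^{1/2}/\pi(\Delta)$. By (10), $\mu(\Delta)\le\pi(\Delta^c)/\pi(\Delta)$. Let $\Delta$ increase to $\mathbb R^d$.

(ii) We have $\mu(A)=\limsup_n\pi\big((Q_if_n)^2Q_i\mathbb 1_A\big)$, and likewise for $B$.

(iii) Put $I:=Q_i[(\partial_iU)^2/H]$. Integration by parts gives
$$I=Q_i\big[\partial_i^2U/H-\partial_iU\,\partial_iH/H^2\big]\le1+\sqrt I .$$
Hence $I\le3$. Apply Markov's inequality and (ii).

(iv) Let $\nu_k$ be the image of $\mathbb 1_A\pi$ under $T_k\circ\dots\circ T_1$. Then $\nu_k\le C\pi$ and $\nu_\ell\le e^{-\kappa}\pi$. If $T_k$ changes $v_i$, the function $Q_if_n$ has the same norm in $L^2(\nu_{k-1})$ and in $L^2(\nu_k)$. The corresponding norms of $f_n$ therefore differ by $o(1)$. □

## 3.2. Potentials of degree four

*Proof of Theorem 8(a).* First, $|\nabla U(v)|\ge|v|$ for large $v$. Otherwise the semialgebraic set $\{|\nabla U|<|v|\}$ is unbounded. By curve selection and Puiseux expansion (Bochnak et al. (1998)), it contains a curve with $|\gamma(s)|=s$ and $|\gamma'(s)|\to1$. Along it, $U(\gamma(s))\le(1/2+o(1))s^2$, which contradicts $U\ge|v|^2$.

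Suppose that $P_{\rm G}$ is not geometrically ergodic. Lemma 9(i) and (iii), with $H=C(1+|v|^2)$, give $K$ such that $\mu(|\nabla U|>K|v|)\le1/4$. Fix $L\ge1$ and take $R$ large in terms of $L$. Put
$$A:=\{|v|\ge R,\ |\nabla U(v)|\le K|v|\},\qquad \Delta_s(v):=v+|v|^{-1}[-s,s]^d .$$
Below, $C$ does not depend on $L$ or $R$.

For $v\in A$, let $W(h):=U(v+h/|v|)-U(v)$. On $[-2L,2L]^d$ we have $\|\nabla^2W\|\le C$ and $1/2\le|\nabla W|\le CL$. Steepest descent from $0$ yields $h^*$ with $|h^*|\le L$ and $W(h^*)\le-L/2$. Comparing the cubes of radius $1/L$ about $0$ and about $h^*$, we find $\pi(\Delta_{1/L}(v))\le Ce^{-L/2}\pi(\Delta_{2L}(v))$. With (10), this gives
$$\int_{\Delta_{1/L}(v)}f_n^2\,d\pi\le C_L\int_{\Delta_{2L}(v)}g_n\,d\pi+Ce^{-L/2}\int_{\Delta_{2L}(v)}f_n^2\,d\pi .$$

Choose a maximal family of centres $v\in A$ whose cubes $\Delta_{1/(4L)}(v)$ are disjoint. For large $R$, two intersecting cubes $\Delta_{2L}(v)$ have sides within a factor of $2$. Hence the cubes $\Delta_{1/L}(v)$ cover $A$, and the cubes $\Delta_{2L}(v)$ overlap at most $CL^{2d}$ times. Summing gives $\mu(A)\le CL^{2d}e^{-L/2}$, which is at most $1/4$ for large $L$. Then $\mu(\mathbb R^d)\le1/2$, a contradiction. □

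## 3.3. A family of degree six

**Lemma 10.** *For every integer polynomial $g(s)$ in several variables, there are finitely many integer polynomials $\varphi_l(s,\omega)$, of degree at most two, with the following properties. If $g(s)<0$, they have a common real zero $\omega$. If $g(s)\ge0$, then $\max_l|\varphi_l(s,\omega)|\ge1$ for all real $\omega$.*

*Proof.* Write $g=\sum_{|\alpha|\le N}g_\alpha s^\alpha$. For each multi-index $\alpha\ne0$, choose $j$ with $\alpha_j>0$, and let $\alpha'$ be $\alpha$ with $\alpha_j$ lowered by one. With $\omega=((m_\alpha),(b_k),\beta,\xi,\zeta)$, take the polynomials
$$m_0-1-\xi^2,\qquad m_\alpha-s_jm_{\alpha'},\qquad\beta-3-|s|^2,$$
$$b_0-1-\sum|g_\alpha|,\qquad b_k-1-\beta b_{k-1}\ \ (1\le k\le N),\qquad\sum g_\alpha m_\alpha+b_N+1+\zeta^2 .$$
If $g(s)<0$, make all but the last vanish, with $m_0$ large, and then solve for $\zeta$.

Conversely, suppose that all have modulus below $1$. Then $m_0>0$ and $\beta\ge1+|s|$. Induction gives $|m_\alpha-m_0s^\alpha|\le(1+|s|)^{|\alpha|}$ and $b_N\ge\beta^N\sum|g_\alpha|$. The last polynomial is thus at least $m_0g(s)+1$, which forces $g(s)<0$. □

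By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich (1993)), there is an integer polynomial $D$ such that $\theta\in\Sigma$ if and only if $D(\theta,x)=0$ for some $x\in\mathbb Z^k$. Apply Lemma 10 to
$$g(\theta,x,\sigma):=\sigma_0^2\big(2D(\theta,x)^2-1\big)+\sum_{j=1}^k\sigma_j^2\,x_j(x_j-1).$$
Put $w:=(\sigma,\omega)\in\mathbb R^m$ and $G(x,w):=\sum_l(2\varphi_l)^2$. Every non-zero coset of $\mathbb Z^k$ contains a point with some $x_j\in(0,1)$. Hence:

**(G1)** If $\theta\in\Sigma$, then for every $x\in\mathbb R^k$, $G$ has a zero in $(x+\mathbb Z^k)\times\mathbb R^m$.

**(G2)** If $\theta\notin\Sigma$, then $G\ge4$ on $\mathbb Z^k\times\mathbb R^m$.

Let $v=(a,t,z)$, with $a,t\in\mathbb R$ and $z=(x,y,w)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^m$. Write $u:=x-y$, and define
$$U_\theta:=|v|^2+(a-t)^2J+t^2F(u),\qquad J:=t^4+G(x,w),\qquad F(u):=\sum_j(4u_j^2-1)^2 .$$
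This has the form required in Theorem 8(b).

The idea is as follows. The term $t^4(a-t)^2$ creates a narrow diagonal ridge, modelled on Example 6 of Fort et al. (2003). Far along the ridge, each $u_j$ is close to $\pm1/2$. The reflections
$$x_j\mapsto2y_j-x_j,\qquad y_j\mapsto2x_j-y_j \tag{11}$$
preserve $F$, and their two compositions translate $(x_j,y_j)$ by $\pm(2u_j,2u_j)$. So $x$ explores a coset of $\mathbb Z^k$. The chain can leave the ridge by a jump to $t\approx0$, which is favourable only where $G<1$.

Given the other variables, $a$ is Gaussian:
$$(a-t)\sqrt{1+J}\ \sim\ \mathcal N\big(-t/\sqrt{1+J},\ 1/2\big), \tag{12}$$
and this mean has modulus at most $1$. Theorem 8(b) follows from the next two propositions.

**Proposition 11.** *If $\theta\in\Sigma$, then $P_{\rm G}$ is geometrically ergodic.*

*Proof.* Suppose not, and define $\mu$ as above. Set
$$\Gamma:=\{(1+t^2)|a-t|\le K,\ \ |z|\le K(1+|t|)\}.$$
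We show that $\mu(\Gamma^c)\le1/2$ for large $K$, and that $\mu(\Gamma)=0$.

*Step 1: the complement of $\Gamma$.* By (12) and Lemma 9(ii), $\mu\big((1+t^2)|a-t|>K\big)\le3/K^2$.

For a quadratic polynomial $\varphi$, we have $z\cdot\nabla\varphi=2\varphi-\lambda$ with $\lambda$ affine, so $z\cdot\nabla(\varphi^2)\ge-\lambda^2/4$. We can therefore choose $C_0\ge1$ such that $z\cdot\nabla G\ge-C_0(1+|z|^2)$, and such that Lemma 9(iii) applies to every coordinate of $z$ with
$$H:=C_0\big(1+(a-t)^2(1+|z|^2)+t^2(1+|u|^2)\big).$$
Let $C_0\varepsilon^2\le1/4$ and $M:=1/(C_0\varepsilon^2)$. If $|a-t|\le\varepsilon$ and $|\nabla_zU|^2\le MH$, then
$$2|z|^2-\frac{1+|z|^2}4+t^2\Big(\frac{64}k|u|^4-16|u|^2\Big)\le z\cdot\nabla_zU\le|z|^2+\frac{1+|z|^2}4+\frac{1+t^2(1+|u|^2)}{4\varepsilon^2}.$$
The quartic term in $u$ absorbs the quadratic ones, so $|z|\le K_\varepsilon(1+|t|)$ for some $K_\varepsilon$.

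Let $K\ge K_\varepsilon$ and $B:=\{|z|>K(1+|t|)\}$. Lemma 9(ii) with (12), followed by Lemma 9(iii), gives
$$c\varepsilon\,\mu(B)\le\mu\big(B\cap\{|a-t|\le\varepsilon\}\big)\le\mu\big(|\nabla_zU|^2>MH\big)\le3d^2C_0\varepsilon^2 .$$
Taking $\varepsilon$ small and then $K$ large, we get $\mu(\Gamma^c)\le1/2$.

*Step 2: large $z$.* For every $T$, the set $\Gamma\cap\{|t|\le T\}$ is bounded. So a subset of $\Gamma$ has $\mu$-value $0$ whenever Lemma 9(iv) applies to it with a final decrease which tends uniformly to infinity with $|t|$.

Suppose that $|u_j|\notin[1/4,3/4]$. Translate $y_j$ by $\pm1/4$, so that $u_j$ moves towards the nearer of $\pm1/2$. This lowers $F$ by at least a fixed $c$, and so changes $U$ by at most $C(1+|t|)-ct^2$ on $\Gamma$. This part of $\Gamma$ has $\mu$-value $0$.

Suppose next that all $|u_j|$ lie in $[1/4,3/4]$, and let $L\ge3$. If $|x_j|\ge L$, use the two reflections (11) to move both $x_j$ and $y_j$ by $2|u_j|$ towards $0$. If $|w_j|\ge L$, move $w_j$ by $1$ towards $0$. These moves preserve $F$, and $(a-t)^2G$ stays bounded along them, uniformly on $\Gamma$. Each move decreases $|z|^2$, and the total decrease is at least $L/2$. These parts of $\Gamma$ therefore have $\mu$-value at most $Ce^{-L/2}$. It follows that $\mu(\Gamma\cap\{|z|>L\})\to0$ as $L\to\infty$.

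*Step 3: bounded $z$.* By compactness, it suffices to find for each $z_0$ a bounded neighbourhood $O$ with $\mu(\Gamma\cap\{z\in O\})=0$.

If $F>0$ at $z_0$, a translation of one $y_j$ lowers $F$ by a fixed amount near $z_0$. It changes $U$ by at most $C-ct^2$, which suffices.

If $F=0$ at $z_0$, then each $2u_j$ equals $\pm1$. By (G1), finitely many reflections (11) and translations of coordinates of $w$ carry $z_0$ to a zero of $G$. They carry a neighbourhood $O$ into $\{G\le1/2\}$. They preserve $F$ exactly, so they change $U$ by a bounded amount on $\Gamma\cap\{z\in O\}$.

Now apply the shear $t\mapsto t':=t-a$. On $\Gamma$, $t'=O(t^{-2})$ and $a-t'=t-2t'$. For large $|t|$, the shear therefore changes $U$ by at most
$$t'^2-t^2+(t-2t')^2(t'^4+1/2)=-t^2/2+o(1).$$
Thus $\mu(\Gamma\cap\{z\in O\})=0$ in this case too. We conclude that $\mu(\Gamma)=0$, which contradicts $\mu(\mathbb R^d)=1$. □

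**Proposition 12.** *If $\theta\notin\Sigma$, then $P_{\rm G}$ is not geometrically ergodic.*

*Proof.* Integrating out $a$, we see that the density of $(t,z)$ is proportional to
$$\exp\big(-2t^2-|z|^2-t^2F(u)\big)\,\psi,\qquad\psi:=(1+J)^{-1/2}e^{t^2/(1+J)}.$$
The function $t^2\psi$ is bounded, and tends to $1$ as $t\to\infty$, locally uniformly in $z$.

Let $\tau:=R(t-R)$ and $\Omega:=\{-1\le\tau\le2\}$. As $R\to\infty$, the measure $R^ke^{-t^2F(u)}du$ converges weakly to a multiple of counting measure on $\{\pm1/2\}^k$. Consequently,
$$\pi(\Omega)\ge cR^{-k-3}e^{-2R^2}. \tag{13}$$
Moreover, under $\pi(\cdot\mid\Omega)$, the vector $(\tau,x,u,w)$ converges in law. Its limit $\nu$ has density proportional to
$$\exp\big(-4\tau-|x|^2-|x-u|^2-|w|^2\big)\quad\text{on }[-1,2]\times\mathbb R^k\times\{\pm1/2\}^k\times\mathbb R^m .$$
By (12), $R(a-t)\to0$ in probability.

Fix $L\ge1$, and let $\mathcal X:=(\mathbb Z^k\cap[-L,L]^k)+[-\delta,\delta]^k$. By (G2), we may choose $\delta\in(0,1/4]$ so that $G\ge2$ whenever $x\in\mathcal X$ and $|w|\le L$. Define
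$$A':=\{0\le R(a-R)\le1,\ x\in\mathcal X,\ |w|\le L\},\qquad A'':=\{0\le\tau\le1,\ y\in(\mathbb Z+\tfrac12)^k+[-\delta,\delta]^k\}.$$

On $A'\setminus\Omega$ we have $|t-a|\ge1/R$ and $G\ge2$. For large $R$, it follows that on this set
$$t^2+(a-t)^2J\ge\begin{cases}9a^2/8,&|t|\le a/4,\\ a^2+R^4(t-a)^2/512,&|t|>a/4.\end{cases}$$
The second case uses $t^2\ge a^2-2a|t-a|$ and $J\ge a^4/256$. Hence $\pi(A'\setminus\Omega)\le Ce^{-2R^2-R^2/512}$, which is $o(\pi(\Omega))$ by (13).

Under $\nu$, the events $A'$ and $A''$ become
$$\{0\le\tau\le1,\ x\in\mathcal X,\ |w|\le L\}\ \subset\ \{0\le\tau\le1,\ x\in\mathbb Z^k+[-\delta,\delta]^k\}.$$
Both have null boundaries. By the Gaussian decay of $\nu$, the ratio of their probabilities tends to $1$ as $L\to\infty$, uniformly in $\delta$.

Let $\eta>0$ and $A:=A'\cap A''$. Choosing $L$, then $\delta$, then $R$, we obtain $0<\pi(A)\le1/2$ and $\pi((A'\cup A'')\setminus A)\le\eta\,\pi(A)$. Every coordinate is absent from the definition of either $A'$ or $A''$. Since $Q_i$ is an orthogonal projection,
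$$\|\mathbb 1_A-Q_i\mathbb 1_A\|_{L^2(\pi)}^2\le\eta\,\pi(A)\le2\eta\,\mathrm{Var}_\pi(\mathbb 1_A)\qquad\text{for every }i .$$
The spectral gap of $P_{\rm G}$ is thus at most $2\eta$, and $\eta$ is arbitrary. □
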